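# Less Machinery, Same Limit: A Short Analysis of Bloom Filters with Two Hash Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Kirsch and Mitzenmacher proved that a Bloom filter with a fixed number of probes and of bits per item keeps its asymptotic false positive probability when the probes are $h_1(x)+ih_2(x)$, for two independent, fully random hash functions. We derive this theorem, with its $O(1/n)$ error term, from one application of inclusion–exclusion. The same argument gives their general theorem for items hashed independently and identically. One hypothesis of that theorem has to be read conditionally on the locations of the query. We show that the theorem is false otherwise, and we prove it under a conditional hypothesis that is necessary for the Poisson limit in the original proof.

**Keywords:** Bloom filters; double hashing; inclusion–exclusion

## 1. INTRODUCTION

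A Bloom filter [3] stores a set of $n$ items in $m$ bits. Each item sets the bits at $k$ hashed locations, and a query is accepted when all of its own locations are set. If $k$ and $c=m/n$ are fixed and all locations are independent and uniform, an item outside the set is accepted with probability tending to $(1-e^{-k/c})^k$. Dillinger and Manolios [7] proposed computing the $k$ locations from just two hash values. Kirsch and Mitzenmacher [9] proved that this leaves the limit unchanged, as a consequence of a general theorem on hashing schemes [9, Theorem 4.1].

In this paper, we give a short proof of these results. The idea is to ask which bits stay zero. A single item hits a given set of $t\le k$ bits with probability about $kt/m$. Different items are independent, so all $t$ bits stay zero with probability about $e^{-kt/c}$. By inclusion–exclusion, $k$ given bits are all set with probability about

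$$\sum_{t=0}^k(-1)^t\binom kt e^{-kt/c}=(1-e^{-k/c})^k.$$

The number of terms is bounded, so the same calculation yields the rate of convergence.

We make this precise in Section 2 and apply it to the two-hash schemes in Section 3. These two sections contain a complete proof of [9, Theorems 5.1, 5.2 and 6.2], with no change in the hypotheses. Section 4 treats the general theorem, where a correction is needed. Read literally, its hypotheses control the collision probability only on average over the query's locations, and the statement is then false for every $k$. We add the requirement that the conditional collision probability be concentrated, and we show that this holds whenever the Poisson limit asserted in the original proof does. Section 5 recovers the general rate of convergence [9, Theorem 6.1], again with the hypotheses unchanged.

The only earlier proofs we know at this level of generality are the two in [9]. The first establishes a multivariate Poisson limit using moment generating functions and the Cramér–Wold device, and then applies Skorohod's representation theorem. A further lemma connects it to the two-hash schemes. The second obtains the rate through a sequence of couplings. Our proof needs none of these steps. We do take from [9] the framework, the focus on the query's locations, and the estimates for a single item by Bonferroni's inequalities and by counting solutions of a congruence.

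The inclusion–exclusion argument itself is classical in coupon collecting with group drawings; see Stadje [10], Adler and Ross [1], and Ferrante and Frigo [8]. Exact occupancy formulas for fully random Bloom filters appear in [4, 5, 6], and Almeida [2] gives one conditioned on the number of distinct query locations. Our contribution is to observe that this classical method handles the dependent probes of [9] directly.

## 2. BLOOM FILTERS AND COVERING

Fix $k\ge1$. In this paper, a *scheme* assigns to each item $u$ a random multiset $H(u)$ of $k$ locations, counted with multiplicity, and these multisets are independent and identically distributed. (These are the first two conditions of [9, Theorem 4.1].) Their distribution is discrete and depends on $n$. Limits are taken along the infinitely many $n$ for which the scheme is defined.

Let $S$ be the set of $n$ stored items, and fix $x\in S$ and a query $z\notin S$. Write $A$ for the set of distinct locations in $H(z)$, so that $1\le|A|\le k$. The *false positive event* $\mathcal F$ is that every location of $A$ is used by some item of $S$. For a fixed set $T$ of locations, define

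$$q(T)=\mathbf{Pr}(H(x)\text{ contains a location of }T),$$

and abbreviate $q(\{i\})$ to $q(i)$.

We use the elementary estimate

$$|(1-q)^n-e^{-s}|\le|nq-s|+1/n\qquad(0\le q\le1,\ s\ge0).\tag{1}$$

To check it, note that $1\ge e^{nq}(1-q)^n\ge(1-q^2)^n\ge1-nq^2$. Thus $(1-q)^n$ is within $(nq)^2e^{-nq}/n\le1/n$ of $e^{-nq}$, which is within $|nq-s|$ of $e^{-s}$.

**Lemma 2.1.** *For any scheme and any $a\ge0$, define the random variable $\varepsilon=\max_{T\subseteq A}\big|nq(T)-a|T|\big|$. Then*

$$\big|\mathbf{Pr}(\mathcal F)-(1-e^{-a})^k\big|\le2^k\big(\mathbf E[\varepsilon]+1/n\big)+a\,\mathbf{Pr}(|A|<k).$$

*Proof.* Condition on $H(z)$. The $n$ stored items all miss a set $T\subseteq A$ with probability $(1-q(T))^n$, so inclusion–exclusion gives

$$\mathbf{Pr}(\mathcal F\mid H(z))=\sum_{T\subseteq A}(-1)^{|T|}(1-q(T))^n.\tag{2}$$

By (1), replacing $(1-q(T))^n$ with $e^{-a|T|}$ changes each of the at most $2^k$ terms by at most $\varepsilon+1/n$. The sum then becomes $(1-e^{-a})^{|A|}$. This equals $(1-e^{-a})^k$ unless $|A|<k$, in which case both numbers lie in $[0,a]$. Now take expectations. ∎

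## 3. SCHEMES WITH TWO HASH FUNCTIONS

Fix $c>0$, let $m=cn$, and let $h_1,h_2$ be independent, fully random hash functions into $\mathbb Z_M$. The locations $g_0(u),\dots,g_{k-1}(u)$ of an item $u$ are defined in one of two ways.

- In an *(enhanced) double hashing scheme*, $M=m$ and $g_i(u)=h_1(u)+ih_2(u)+f(i)\bmod M$, where $f$ is arbitrary. Plain double hashing is the case $f=0$.
- In a *partition scheme*, the array is split into $k$ rows of $M=m/k$ bits, and $g_i(u)$ is position $h_1(u)+ih_2(u)\bmod M$ of row $i$.

The modulus $M$ need not be prime.

**Theorem 3.1.** *For fixed $k$ and $c$, every partition or (enhanced) double hashing scheme satisfies*

$$\mathbf{Pr}(\mathcal F)=(1-e^{-k/c})^k+O(1/n),$$

*where the implied constant depends only on $k$ and $c$.*

*Proof.* Each $g_i(u)$ is uniform over its $M$ possible values. For $i<j$, prescribing both $g_i(u)$ and $g_j(u)$ determines $(j-i)h_2(u)$ modulo $M$. This leaves at most $\gcd(j-i,M)\le k$ choices for $h_2(u)$, each of which determines $h_1(u)$. Hence, for all locations $r$ and $s$,

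$$\mathbf{Pr}(g_i(u)=r,\ g_j(u)=s)\le k/M^2.\tag{3}$$

Let $|T|\le k$. Then $q(T)$ is the probability of the union of the at most $k^2$ events $\{g_i(x)=r\}$ with $r\in T$. In either scheme their probabilities sum to $k|T|/m$. Any two of them are disjoint or satisfy (3), so Bonferroni's inequalities give

$$0\le k|T|/m-q(T)\le k^5/M^2.$$

With $a=k/c$, we therefore have $\varepsilon\le nk^5/M^2=O(1/n)$. Finally, $\mathbf{Pr}(|A|<k)$ is zero for a partition scheme. For double hashing it is at most $k^3/M=O(1/n)$, by summing (3) over $i<j$ and $r=s$. Apply Lemma 2.1. ∎

**Remark 1.** The bound is uniform in $f$. By conditioning, it also holds for a random $f$ independent of $(h_1,h_2)$.

## 4. THE GENERAL FRAMEWORK

Consider an arbitrary scheme. Let $C=H(x)\cap H(z)$ be the multiset of collisions between $x$ and $z$, and let $\|C\|$ be its size with multiplicity. Define

$$\Lambda=n\,\mathbf{Pr}(\|C\|=1\mid H(z)),\qquad D=n\,\mathbf{Pr}(\|C\|>1\mid H(z)),$$

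$$\delta=\sup_i\big|\mathbf{Pr}(i\in C\mid\|C\|=1,\ i\in A)-1/k\big|.$$

The supremum is over locations for which the conditioning event has positive probability, and is zero if there are none. In this notation, the third and fourth conditions of [9, Theorem 4.1], as printed, say that for some constant $\lambda$,

$$\mathbf E[\Lambda]\to\lambda,\qquad\mathbf E[D]\to0,\qquad\delta\to0.\tag{4}$$

### 4.1. The Limit Theorem

Our only change to (4) is to require convergence in mean in the first limit.

**Theorem 4.1.** *If a scheme satisfies $\mathbf E|\Lambda-\lambda|\to0$, $\mathbf E[D]\to0$ and $\delta\to0$, then*

$$\lim_{n\to\infty}\mathbf{Pr}(\mathcal F)=(1-e^{-\lambda/k})^k.$$

*Proof.* We apply Lemma 2.1 with $a=\lambda/k$. For any location $i$ that can occur, independence gives $q(i)=\mathbf{Pr}(i\in C\mid i\in A)$. The case $\|C\|=1$ contributes $\theta_i\,\mathbf E[\Lambda\mid i\in A]$ to $nq(i)$, where $|\theta_i-1/k|\le\delta$. The case $\|C\|>1$ contributes at most $\mathbf E[D\mid i\in A]$. Thus

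$$|nq(i)-a|\le\mathbf E[W\mid i\in A],\qquad\text{where }W=|\Lambda-\lambda|+\delta\Lambda+D.$$

Multiplying by $\mathbf{Pr}(i\in A)$ and summing over $i$ gives

$$\mathbf E\Big[\sum_{i\in A}|nq(i)-a|\Big]\le k\,\mathbf E[W]\to0.$$

Given $H(z)$ and $T\subseteq A$, the union bound $q(T)\le\sum_{i\in T}q(i)$ overcounts only outcomes with $\|C\|>1$, each at most $k$ times. Its error is therefore at most $kD/n$. It follows that $\mathbf E[\varepsilon]\le k\,\mathbf E[W]+k\,\mathbf E[D]\to0$.

Finally, $\Lambda\le nq(A)\le a|A|+\varepsilon$, so

$$a\,\mathbf{Pr}(|A|<k)\le\mathbf E\big[ak-a|A|\big]\le\mathbf E[\lambda-\Lambda+\varepsilon]\to0.$$

The bound in Lemma 2.1 thus tends to zero. ∎

**Remark 2.** The proof in [9] writes a moment generating function as an $n$th power, a step justified only after conditioning on $H(z)$. It is therefore natural to read the hypotheses there as holding conditionally on $H(z)$, uniformly in its value. That reading implies our hypotheses by averaging. It also makes $\varepsilon=o(1)$ immediate, so that only the last step of our proof is needed.

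### 4.2. The Need for Conditioning

The next two results show that our change to (4) is needed and that it loses no scheme to which the original argument applies. No other proof in this paper depends on them.

**Proposition 4.2.** *For every $k\ge1$, some scheme satisfies (4) but not the conclusion of Theorem 4.1.*

*Proof.* Take two disjoint tables with $k$ rows each, the rows having length $n$ in one table and $2n$ in the other. Each item picks a table by a fair coin, and then an independent uniform position in each of its rows.

If $z$ picks the table with row length $N$, then $\|C\|$ is binomial with parameters $k$ and $1/N$ when $x$ picks the same table, and is zero otherwise. So $\Lambda$ tends to $k/2$ or $k/4$ according to the table of $z$, and $D=O(1/n)$. By symmetry among the rows, $\delta=0$. Hence (4) holds with $\lambda=3k/8$.

For $T\subseteq A$, the quantity $nq(T)$ likewise tends to $|T|/2$ or $|T|/4$. By (1) and (2),

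$$\mathbf{Pr}(\mathcal F)\to\tfrac12(1-e^{-1/2})^k+\tfrac12(1-e^{-1/4})^k.$$

The $k$th root of this limit is $0.307\ldots$ for $k=1$ and $0.319\ldots$ for $k=2$, and it increases with $k$ by the power mean inequality. It never equals $1-e^{-3/8}=0.312\ldots$. ∎

The proof in [9] asserts that the collision counts at the query's $k$ locations converge jointly to independent Poisson variables of mean $\lambda/k$. In particular, the probability of no collision must tend to $e^{-\lambda}$. This alone forces our hypothesis.

**Proposition 4.3.** *Suppose that a scheme satisfies (4), and that the probability that no item of $S$ shares a location with $z$ tends to $e^{-\lambda}$. Then $\mathbf E|\Lambda-\lambda|\to0$.*

*Proof.* The probability in question is $\mathbf E[(1-q(A))^n]$, and $nq(A)=\Lambda+D$. By (1), $\mathbf E[e^{-\Lambda}]\to e^{-\lambda}$. Hence $\mathbf E[\varphi(\Lambda)]\to0$ for

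$$\varphi(t)=e^{-t}-e^{-\lambda}+e^{-\lambda}(t-\lambda).$$

This function is strictly convex, with minimum value $0$ at $\lambda$. So for every $\eta>0$ there is a $K$ such that $|t-\lambda|\le\eta+K\varphi(t)$ for all $t$. Therefore $\limsup\mathbf E|\Lambda-\lambda|\le\eta$ for every $\eta>0$. ∎

**Remark 3.** For $k=1$, the absence of collisions is the complement of $\mathcal F$. In that case, given (4), our hypothesis is necessary as well as sufficient for the conclusion of Theorem 4.1.

## 5. RATE OF CONVERGENCE

Kirsch and Mitzenmacher also give sufficient conditions that involve only one item [9, Lemma 4.1], and they bound the rate of convergence under those conditions [9, Theorem 6.1]. Both the limit and the rate follow directly from Lemma 2.1.

**Theorem 5.1.** *Consider a scheme with $O(n)$ possible locations. Suppose there are a constant $\lambda\ge0$ and a function $\gamma(n)=o(1/n)$ such that, uniformly over possible locations $i$ and $j$,*

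$$q(i)=\frac{\lambda}{kn}+O(\gamma(n))\qquad\text{and}\qquad\mathbf{Pr}(i,j\in H(u))=O(\gamma(n)).$$

*For $i=j$, the latter event means that $i$ occurs at least twice in $H(u)$. Then*

$$\mathbf{Pr}(\mathcal F)=(1-e^{-\lambda/k})^k+O(n\gamma(n)+1/n).$$

*Proof.* Let $a=\lambda/k$. For sets $T$ of at most $k$ possible locations, Bonferroni's inequalities give $q(T)=a|T|/n+O(\gamma(n))$ uniformly, so $\varepsilon=O(n\gamma(n))$. Also $\mathbf{Pr}(|A|<k)\le\sum_i\mathbf{Pr}(i,i\in H(z))=O(n\gamma(n))$. Apply Lemma 2.1. ∎

## 6. CONCLUSION

When items are hashed independently and identically, the false positive probability at given query locations is determined by at most $2^k$ numbers: the probabilities that one item hits each subset of those locations. For fixed $k$ and $m/n$, double hashing and fully random hashing agree on these numbers to within $O(1/n^2)$. Over $n$ items the discrepancy grows only to $O(1/n)$, which is why two hash functions suffice.
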